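# The Approximability of Prototype Selection for Every Splitting Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Sebban [NS00] ask for a smallest subsample in which every variable with positive information gain keeps a positive gain, and they state the same strong hardness bounds for every concave criterion measuring the gain. We ask whether the criterion matters, and determine the approximation exponent of the problem for each continuous criterion. For the entropy and the Gini index, the best ratio is $(1+o(1))\ln n$ on $n$ variables, which corrects two theorems of [NS00]. For the classification error, it is NP-hard to tell whether $m^\epsilon$ of the $m$ examples suffice or all but $m^\epsilon$ are needed. The general answer is arithmetic. A piecewise linear criterion admits a logarithmic ratio if one of its breakpoints is irrational, and is as hard as the classification error otherwise. Among general criteria, every exponent between 0 and 1 occurs.

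## 1 Introduction

A learning sample is often much larger than what an induction algorithm needs, and choosing the examples worth keeping is a classical task of Machine Learning [BL97]. Its difficulty depends on what the selected examples, or prototypes, must preserve. Approximation guarantees are known for nearest neighbor classification [BT11, GKN14]. For decision trees, a natural requirement is that a variable which gives an informative split of the sample should still give one on the prototypes.

Nock and Sebban [NS00] formalized this requirement as a minimization problem, Min-PS$_f$, where $f$ is the concave criterion that scores the splits. They gave a logarithmic lower bound by reduction from Min-Set-Cover. They then amplified it to ratios $\log^{(1-\epsilon)\log\log n}n$ and $n^\delta$, stated for all $f$ [NS00, Theorems 3 and 4]. We know of no later bound for this problem, and of no approximation algorithm. The shape of $f$ plays no part in their arguments, although it matters a great deal for growing trees [BFOS84, KM96]. In this paper, we ask how the approximability of Min-PS$_f$ depends on $f$.

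It depends on $f$ as much as it possibly can. For strictly concave criteria, including the three named in [NS00], we obtain the optimal ratio $(1+o(1))\ln n$. The amplified bounds therefore fail for these criteria, unless the complexity assumptions behind them are false. For polygons with rational breakpoints, we prove more than was stated in [NS00]: unless $P=NP$, the ratio of keeping the whole sample is essentially the best possible. The two behaviors can be very close to each other. For
$$f(p)=\min\{1,\;p/\kappa,\;(1-p)/\kappa\},\qquad 0<\kappa\le 1/2,$$
the best ratio is $\Theta(\log n)$ if $\kappa$ is irrational and $m^{1-o(1)}$ if $\kappa$ is rational. For an arbitrary continuous criterion, we give a formula for the exponent of the best ratio.

The proofs rest on one observation. Some pairs of class sizes, which we call *atoms*, make every non-constant variable informative, whatever the examples are. An algorithm can thus solve a covering problem, and then add arbitrary examples until it reaches an atom. Our reductions show that when atoms are too scarce for this to work, nothing else works either.

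After a preliminary section stating the classification, Section 3 gives the algorithm and Section 4 the matching lower bounds.

## 2 Preliminary

A sample $LS$ is a list of $m$ examples, each positive or negative, described over $n\ge3$ Boolean variables. The *count* of a set of examples is the vector $z=(z_+,z_-)$ of its numbers of positive and negative examples. For $z\ne0$, we write $|z|=z_++z_-$ and $p(z)=z_+/|z|$, and we call $o(z)=z_+/z_-\in[0,\infty]$ the *odds* of $z$. A nonzero count is *pure* if one of its coordinates is zero.

A *criterion* is a continuous concave function $f:[0,1]\to[0,1]$, symmetric about $1/2$, with $f(0)=0$ and $f(1/2)=1$. These are the permissible functions of [KM96, NS00], except that we exclude a jump at the endpoints. If a variable $v$ cuts a subsample $LS'$ of count $z$ into nonempty parts of counts $u$ and $w$, its gain is
$$I_f(v,LS')=f(p(z))-\frac{|u|}{|z|}f(p(u))-\frac{|w|}{|z|}f(p(w)).$$
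A constant variable has gain zero. A variable is *informative* if its gain is positive.

> **Name:** Min-PS$_f$.
> **Instance:** a sample $LS$ with at least one informative variable.
> **Solution:** a subsample $LS'$ in which every variable informative in $LS$ is informative.
> **Measure:** $|LS'|$.

We denote the optimum by $\mathrm{opt}$. We use the following known bounds.

**Theorem 1.** [Joh74, Fei98, DS14] *On a ground set of $N$ elements, the greedy algorithm approximates* Min-Set-Cover *to within $1+\ln N$. Unless $P=NP$, the problem is not approximable to within $(1-\epsilon)\ln N$ for any $\epsilon>0$.*

**Definition 1.** *A number $s\in(0,\infty)$ is a **bend** if $f$ is not affine on any neighborhood of $s/(1+s)$. A **split** of $z$ is a decomposition $z=u+w$ into nonzero vectors of $\mathbb N^2$. It is **flat** if no bend lies strictly between $o(u)$ and $o(w)$. An **atom** is a count with two positive coordinates and no flat split.*

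The set $B$ of bends is nonempty, closed in $(0,\infty)$, and invariant under $s\mapsto1/s$. It is bounded iff $f$ is affine near 0 and near 1. We call $f$ a *rational polygon* if $B$ is a finite set of rationals. The classification error $2\min\{p,1-p\}$ is the rational polygon with $B=\{1\}$.

**Lemma 1.** *Let $z=u+w$ be a split.*

*(a) A variable inducing this split is informative iff the split is not flat.*

*(b) If some bend $s$ satisfies $o(u)<s\le o(z)$ or $o(z)\le s<o(u)$, the split is not flat. In particular, if $o(z)$ is a bend, the split is flat iff $u$ is parallel to $z$.*

*(c) If $B$ is unbounded, $u$ is pure and $z$ is not, the split is not flat.*

*Proof.* The number $p(z)$ is a mean of $p(u)$ and $p(w)$ with positive weights. A concave function meets a chord at an interior point iff it coincides with that chord. By continuity, this happens iff the function is locally affine at every point strictly between the ends. This proves (a). In (b), $o(w)$ lies strictly on the other side of $o(z)$ from $o(u)$. In (c), there are bends arbitrarily close to 0 and to $\infty$. □

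Throughout, $f$ is fixed and constants may depend on it. We suppose that the flatness of a split of $z$ can be decided in time polynomial in $|z|$, which is what checking a solution requires. Without this assumption, the results hold for polynomial-size circuits, since the table of flat splits has polynomial size.

**Definition 2.** *If $B$ is bounded, let $\delta(f)=1$ when $f$ is a rational polygon, and $\delta(f)=0$ otherwise. If $B$ is unbounded, let $g(c)$ be the least integer such that for each $b\in\{1,\dots,c\}$ there is an atom $(x,b)$ with $c\le x\le g(c)$, and let*
$$\delta(f)=1-\liminf_{c\to\infty}\frac{\ln c}{\ln g(c)}.$$
*If there is no such integer, $g(c)=\infty$ and the quotient is 0.*

A lower limit only describes infinitely many sizes, which may be far apart. Our most general lower bound therefore uses the almost-everywhere form of $P\neq NP$:

> **(H)** No polynomial-time algorithm decides 3-SAT correctly on all formulas with $\nu$ variables for infinitely many $\nu$.

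**Theorem 2.** *For every criterion $f$ and every $\epsilon>0$,* Min-PS$_f$ *is approximable to within $\mathcal O(m^{\delta(f)+\epsilon}\log n)$. Under* (H)*, it is not approximable to within $\mathcal O(m^{\delta(f)-\epsilon}\log n)$ for any $0<\epsilon<\delta(f)$.*

The upper bound is trivial for rational polygons. The rest follows from Theorems 4, 5, 7 and 8. Only Theorem 8 needs (H) rather than $P\ne NP$.

## 3 Approximating Prototype Selection

The algorithm has two components. The first one ignores the values of the gains. Call a subsample a *core* if it contains both classes and no variable informative in $LS$ is constant on it.

**Lemma 2.** *A core of size $c\le(1+\ln(n+1))\,\mathrm{opt}$ can be found in polynomial time. Every subsample that contains a core, and whose count is an atom, is a solution.*

*Proof.* For each example $e$, form an instance of Min-Set-Cover whose ground set consists of the informative variables and the class. An example covers the items on which it differs from $e$. Any cover, together with $e$, is a core. If $e$ belongs to an optimal solution, the other examples of that solution form a cover. We run the greedy algorithm for every $e$ and keep the smallest result. The second statement is Lemma 1(a). □

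The second component pads the core. Order the remaining examples of each class arbitrarily. For all $i$ and $j$, form a *candidate* by adding to the core the first $i$ positive and the first $j$ negative examples. Algorithm Pad returns the smallest candidate that is a solution. There is one, since $LS$ is a candidate. In this section, $c$ is the size of the core and $(m_+,m_-)$ is the count of $LS$. By symmetry, we suppose $m_+\ge m_-$.

**Theorem 3.** *If $f$ is strictly concave,* Pad *approximates* Min-PS$_f$ *to within $\ln n+\mathcal O((\ln\ln n)^2)$.*

*Proof.* Every positive number is a bend, so by Lemma 1(b) the atoms are the pairs of coprime positive integers. Iwaniec [Iwa78] proved that, for an absolute constant $C$, any $\lceil C\ln^2(2b)\rceil$ consecutive integers include one coprime to $b$.

Add positive examples to the core until the two class sizes are coprime or no positive example is left. In the latter case, continue with negative examples in the same way. Each phase takes $\mathcal O(\ln^2c)$ steps. We end with an atom or with all of $LS$, hence with a solution of size $c+\mathcal O(\ln^2c)$. Lemma 2 gives the ratio. □

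This ratio is smaller than the bounds of [NS00, Theorems 3 and 4]. The discrepancy comes from their Lemma 1, whose proof takes the covering number of the $d$-th power of a set system to be the $d$-th power of its covering number. This is not so. Two 2-element subsets are needed to cover $\{1,2,3\}$, while the three squares of these subsets cover $\{1,2,3\}^2$. It is the fractional covering number that is multiplicative [Lov75].

When $f$ has affine pieces, coprimality is no longer sufficient. We then find atoms by approaching a bend along the Stern–Brocot tree [GKP94].

**Theorem 4.** *If $B$ is bounded and $f$ is not a rational polygon,* Pad *approximates* Min-PS$_f$ *to within $\mathcal O(\log n)$.*

*Proof.* Fix an integer $S$ with $B\subset(1/S,S)$, and let $q=(S+1)c$. Since $B$ is infinite or contains an irrational number, some bend $s$ is not the odds of any count of size less than $q$.

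Start with $\ell=(0,1)$ and $r=(1,0)$. While $|\ell+r|<q$, replace $\ell$ or $r$ by $\ell+r$, so as to keep $o(\ell)<s<o(r)$. The two vectors remain a basis of $\mathbb Z^2$. Each step increases $|\ell+r|$ by a factor less than 2, so the final sum $z=\ell+r$ satisfies $q\le|z|<2q$.

We claim that $z$ is an atom. A count with odds strictly between $o(\ell)$ and $o(r)$ is a combination of $\ell$ and $r$ with positive integer coefficients, so its size is at least $|z|$. Neither part of a split of $z$ can therefore have such odds. As $z$ itself does, one part has odds at most $o(\ell)$ and the other at least $o(r)$. The bend $s$ lies strictly between them, which proves the claim.

Moreover $z_+\le Sz_-$, since otherwise $(1,0)+(z_+-1,z_-)$ would be flat. Likewise $z_-\le Sz_+$. Both coordinates of $z$ are thus at least $|z|/(S+1)\ge c$. If $m_-\ge2q$, some candidate has count $z$, and it is a solution of size less than $2q$.

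If $m_-<2q$, take the candidate with all negative examples and $\min\{m_+,\max\{c,Sm_-\}\}$ positive ones. Its size is at most $2(S+1)q$. If it is not all of $LS$, its odds are at least $S$. A variable informative in $LS$ has a part whose odds are below some bend $s'<S$. In the candidate, this part keeps its negative examples and gains no positive one, so its odds remain below $s'$. By Lemma 1(b), the variable remains informative. In all cases Pad returns $\mathcal O(c)$ examples. □

**Theorem 5.** *If $B$ is unbounded,* Pad *returns at most $2g(c)$ examples. It approximates* Min-PS$_f$ *to within $\mathcal O(m^{\delta(f)+\epsilon}\log n)$ for every $\epsilon>0$, and to within $\mathcal O(\log n)$ if $f$ is strictly concave near 0.*

*Proof.* If $m_+\ge g(c)$, we can add positive examples to the core and reach an atom of size at most $g(c)+c\le 2g(c)$. Otherwise $m\le2m_+<2g(c)$.

Let $\theta=1-\delta(f)-\epsilon$. There is nothing to prove if $\theta\le0$. Otherwise $g(c)=\mathcal O(c^{1/\theta})$, because $g$ is nondecreasing and $g(c)\le c^{1/\theta}$ for large $c$. The output has size at most
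$$\min\{m,2g(c)\}\le m^{1-\theta}(2g(c))^\theta=\mathcal O(m^{\delta(f)+\epsilon}c).$$

Finally, suppose that $B\supseteq[S,\infty)$ for an integer $S$. For $b\le c$, let $x=1+b\max\{S,\lceil c/b\rceil\}$. Then $x$ is coprime to $b$ and $x/b$ is a bend, so $(x,b)$ is an atom by Lemma 1(b). Hence $g(c)=\mathcal O(c)$. □

## 4 The Hardness of Prototype Selection

We first record the logarithmic lower bound. The reduction is that of [NS00, Theorem 2], with a small change for criteria that are affine near the endpoints.

**Theorem 6.** *Unless $P=NP$,* Min-PS$_f$ *is not approximable to within $(1/2-\epsilon)\ln n$ for any $\epsilon>0$. If $B$ is unbounded, it is not approximable to within $(1-\epsilon)\ln n$.*

*Proof.* Take an instance of Min-Set-Cover with optimum $k$. Create a variable for each element. For each set, create its incidence vector as a positive example, and one all-zero negative example. A cover, together with equally many negative examples, makes every variable informative: one part has odds $\infty$, the other has odds below 1, and some bend is at least 1. This applies in particular to $LS$. So $\mathrm{opt}\le2k$, and the positive examples of any solution form a cover.

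If $B$ is unbounded, one negative example suffices by Lemma 1(c), and $\mathrm{opt}=k+1$. Instances with bounded $k$ can be solved exactly, so both statements follow from Theorem 1. □

The stronger bounds use two reductions from 3-SAT with a common frame. Let $\varphi$ be a formula with $\nu$ variables. The sample contains $2\nu$ positive *literal* examples, grouped into $\nu$ complementary *pairs*. Its other examples are called *anchors* or *fillers*. We describe a variable of the sample by its *support*, the set of examples on which it equals 1.

There is a *covering variable* for each anchor, each pair and each clause. Its support is that anchor, that pair, or the literals of that clause. In both reductions these variables are informative in $LS$. Thus every solution contains all anchors and meets every pair and every clause. If it contains no complete pair, its literals form a satisfying assignment.

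Conversely, a satisfying assignment gives an *honest subsample*, made of the anchors and the $\nu$ true literals. The remaining variables are designed to penalize complete pairs.

**Theorem 7.** *Let $f$ be a rational polygon and $0<\epsilon<1$. It is NP-hard to distinguish samples with $\mathrm{opt}\le m^\epsilon$ from samples with $\mathrm{opt}\ge m-m^\epsilon$, even when $n\le m^{1+\epsilon}$. Consequently, unless $P=NP$,* Min-PS$_f$ *is not approximable to within $(m+n)^{1-\epsilon}$ for any $\epsilon>0$.*

*Proof.* Let $\rho_1,\dots,\rho_d$ be the pairs of coprime positive integers whose odds are the bends, in increasing order. Put $Q=|\rho_1|+1$, $\beta_j=Q\rho_j$ and $K=2\max_j|\beta_j|$. We need two facts.

(i) *If $e$ is $(1,0)$ or $(0,1)$, then $\beta_j\pm e$ is not parallel to $\rho_1$.* Indeed, $\det(\beta_j,\rho_1)$ is a multiple of $Q$, while $0<|\det(e,\rho_1)|<Q$.

(ii) *If both coordinates of a count $y$ are at least $K$, then $\beta_j+(y-\beta_j)$ is a flat split for some $j$.* To see this, write $y$ as a nonnegative real combination of two consecutive vectors of the list $(0,1),\beta_1,\dots,\beta_d,(1,0)$. Some $\beta_j$ has coefficient at least 1. If neither vector is a unit vector, this follows from $|y|\ge K$. If one is, it follows by looking at the coordinate in which that vector vanishes. So $\beta_j$ and $y-\beta_j\ne0$ lie in the cone spanned by the two vectors, and no bend is strictly between their odds.

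Let $t=K+\nu$ and $L=\nu^C$, for a large constant $C$. We take anchors of total count $t\rho_1-(\nu,0)$, and fillers of total count $L\rho_1-(\nu,0)$. Then $LS$ has count $(t+L)\rho_1$, and an honest subsample has count $t\rho_1$.

For each pair, each filler and each $j$, we add a variable. Its support consists of that pair, that filler, and a fixed set of anchors of count $\beta_j-(2,0)$.

In $LS$, this support has count $\beta_j$ plus a unit vector. In an honest subsample, it has count $\beta_j-(1,0)$. In both, the supports of the covering variables have pure counts. By (i) and Lemma 1(b), all variables are informative in $LS$ and in any honest subsample. So if $\varphi$ is satisfiable, $\mathrm{opt}\le t|\rho_1|=\mathcal O(\nu)$.

Suppose that $\varphi$ is unsatisfiable, and let $LS'$ be a solution, of count $y$. It contains a complete pair. It also contains all anchors, so (ii) gives an index $j$ for $y$. Suppose some filler is missing from $LS'$. The variable of this pair, this filler and $j$ then has a support of count $\beta_j$ in $LS'$, and is not informative. Hence $LS'$ contains all fillers, and $\mathrm{opt}\ge m-\nu$.

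Since $m=\Theta(\nu^C)$ and $n=\mathcal O(\nu m+\nu^3)$, a large enough $C$ gives the theorem. □

Theorems 4 to 7 give a dichotomy for all criteria made of finitely many affine or strictly concave pieces. Rational polygons have best ratio $m^{1-o(1)}$, and all the others have best ratio $\Theta(\log n)$. For example, interpolating the entropy linearly between the multiples of $1/100$ moves the problem from one extreme to the other.

It remains to match Theorem 5. The next lemma does so by turning any long run of non-atoms into an approximation gap.

**Lemma 3.** *Let $B$ be unbounded, and fix a bend $s_0>1$. Let $\nu\ge s_0$, $2\le b\le c$ and $A\ge40c\nu$ be integers such that*

- *$A=\lceil bs^*\rceil$ for some bend $s^*$,*
- *no $(x,b)$ with $c\le x\le A/2$ is an atom.*

*There is an integer $a\le16c\nu$ with the following property. Given $(a,b,A)$ and a 3-SAT formula $\varphi$ with $\nu$ variables, one can build in time polynomial in $A$ a sample of count $(A,b)$ such that*

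1. *if $\varphi$ is satisfiable, then $\mathrm{opt}\le17c\nu$,*
2. *the literals of any solution of size at most $A/2$ form a satisfying assignment of $\varphi$.*

*Proof.* Let $T=2c\nu/b$, so that $T\ge2\nu$. We choose a bend $s$ and the integer $a$ as follows.

- If $[T,8T]$ contains a bend, let $s$ be one, and let $a=\lfloor bs\rfloor$.
- Otherwise, let $s$ be the largest bend below $T$, and let $a=bT$. Here $s\ge s_0>1$.

In both cases $2c\nu\le a\le16c\nu$. We take $b$ negative anchors, $a-\nu$ positive anchors, and $A-a-\nu$ positive fillers. An honest subsample has count $z=(a,b)$. The covering variables are informative in $LS$ and in any honest subsample, by Lemma 1(c).

Order the anchors of each class, the pairs and the fillers. A *probe* is a set consisting, for some $i,j,h,\tau\ge0$, of

- the first $i$ positive anchors and the first $j$ negative anchors,
- $h$ consecutive pairs,
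- the first $\tau$ fillers, after which at most one filler may be added or removed.

A probe meets every honest subsample in a set of the same count $u^\circ=(i+h,j)$, its *honest count*. The probe is *admissible* if $u^\circ+(z-u^\circ)$ is a split and is not flat. We add one variable for each admissible probe, with the probe as its support. There are polynomially many probes. Honest subsamples are solutions, which proves the first statement.

For the second, let $LS'$ be a solution of count $y=(x,b)$ with $x\le A/2$. Suppose that it contains a complete pair. Then $x\ge a+1>c$, so $y$ has a flat split. By Lemma 1(c), neither part of a flat split of $y$ is pure. We first show that *some admissible probe induces a flat split of $LS'$*.

*Case 1: $s\in[T,8T]$.* Let $y=u+w$ be flat. Since $x\ge\lfloor bs\rfloor+1$, we have $o(y)>s$. By Lemma 1(b), both parts have odds at least $s$. One of them, say $u$, has odds greater than $s$. Put
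$$u^\circ=(\lfloor su_-\rfloor+1,\;u_-),\qquad w^\circ=z-u^\circ .$$
Using $bs-1<a\le bs$, we get
$$su_-<u^\circ_+\le u_+,\qquad sw_--2<w^\circ_+<sw_-\le w_+ .$$
As $s\ge2\nu\ge4$ and $u_-,w_-\ge1$, both $u^\circ_+$ and $w^\circ_+$ are at least $\nu$, so $\nu\le u^\circ_+\le a-\nu$. The split $u^\circ+w^\circ$ is not flat, since $s$ is strictly between the two odds. The inequalities also give $u^\circ_+\le u_+\le u^\circ_++x-a$.

Start from the probe made only of anchors, with count $u^\circ$. Insert the pairs in order, each time removing the last positive anchor of the probe. Then insert the fillers in order. All these probes have honest count $u^\circ$, so they are admissible. The number of positive examples of $LS'$ in the probe starts at $u^\circ_+$, grows by 0 or 1 at each step, and ends at $u^\circ_++x-a$. At some step it equals $u_+$, and that probe induces the flat split $u+w$.

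*Case 2: no bend lies in $[T,8T]$, and $x<4a$.* Take the probe made of one negative anchor, $\lceil s\rceil-2$ positive anchors, and a pair that is complete in $LS'$. Its honest count $(\lceil s\rceil-1,1)$ has odds below $s$, while $o(z)=T>s$. So it is admissible. It splits $LS'$ into
$$u=(\lceil s\rceil,1)\quad\text{and}\quad w=(x-\lceil s\rceil,\;b-1).$$
We have $x-\lceil s\rceil>bT-s>(b-1)T$ and $x<4bT\le8(b-1)T$. Both odds thus lie in $[s,8T]$. There is no bend in $(s,8T]$, so the split is flat.

*Case 3: no bend lies in $[T,8T]$, and $x\ge4a$.* Let $y=u+w$ be flat, with $u_+\le x/2$. The solution contains at least $x-a-\nu\ge x/2$ fillers. Take the probe made of $u_-$ negative anchors and an initial segment of fillers containing exactly $u_+$ examples of $LS'$. It induces the split $u+w$. Its honest count $(0,u_-)$ is pure, so it is admissible by Lemma 1(c).

In each case we have a variable that is not informative in $LS'$. We still need it to be informative in $LS$. There are more than $A/2$ fillers, so one of them is outside $LS'$. Reverse its membership in the probe. This changes neither the honest count nor the split of $LS'$, and it gives a second admissible probe.

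In $LS$, the two probes have counts $(k,j)$ and $(k+1,j)$ for some $k$ and $j$. Suppose that both induce flat splits of $LS$. Since $A/b\ge s^*$, Lemma 1(b) shows that all parts have odds at least $s^*$. In particular,
$$k\ge js^*\qquad\text{and}\qquad A-k-1\ge(b-j)s^* .$$
Summing gives $A-1\ge bs^*$, contrary to $A=\lceil bs^*\rceil$. So one of the two variables is informative in $LS$ but not in $LS'$, which is impossible. Hence $LS'$ contains no complete pair, and its literals satisfy $\varphi$. □

The first consequence completes the proof of Theorem 2.

**Theorem 8.** *Let $B$ be unbounded and $0<\epsilon<\delta(f)$. Under* (H)*,* Min-PS$_f$ *is not approximable to within $\mathcal O(m^{\delta(f)-\epsilon}\log n)$.*

*Proof.* Let $\theta=1-\delta(f)+\epsilon/2$, so that $0<\theta<1$. There are infinitely many $c$ with $g(c)>2c^{1/\theta}$. Take a large one. For some $b\le c$, no $(x,b)$ with $c\le x\le2c^{1/\theta}$ is an atom. We have $b\ge2$, because every $(x,1)$ with $x\geq 1$ is an atom by Lemma 1(c).

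Let $s^*$ be the least bend that is at least $c^{1/\theta}/b$, and let $A=\lceil bs^*\rceil$. Then $c\le A^\theta$. For $2c^{1/\theta}<x\le A/2$, split $(x,b)$ into $(\lfloor x/b\rfloor,1)$ and the rest. Both odds are within 1 of $x/b$. Since $x-b\ge c^{1/\theta}$ and $x+b\le A-1<bs^*$, both lie in $[c^{1/\theta}/b,\,s^*)$, which contains no bend. So no $(x,b)$ with $c\le x\le A/2$ is an atom.

Let $\nu=\lfloor A^{\epsilon/4}\rfloor$. Then $A/(c\nu)\ge A^{\delta(f)-3\epsilon/4}$, and Lemma 3 applies. Its sample has $m\le2A$ and $\log n=\mathcal O(\log A)$. If $\varphi$ is satisfiable, an algorithm with the stated ratio returns a solution of size
$$\mathcal O\!\left(c\nu A^{\delta(f)-\epsilon}\log A\right)=\mathcal O\!\left(A^{1-\epsilon/4}\log A\right).$$
This is below $A/2$ for large $c$, so the solution gives a satisfying assignment.

Given $\varphi$ with $\nu$ variables, we try all triples $(a,b,A)$ with entries at most $(\nu+1)^{4/\epsilon}$ for which the construction is defined. We accept iff a satisfying assignment is found. This takes polynomial time and is correct for infinitely many $\nu$, contradicting (H). □

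The second consequence is that the dichotomy above does not extend to all criteria.

**Theorem 9.** *Every $\delta\in[0,1]$ equals $\delta(f)$ for some criterion $f$. If $\delta$ is rational, $f$ can be chosen so that flatness is decidable in polynomial time and the lower bound of Theorem 2 holds under $P\ne NP$.*

*Proof.* The entropy gives $\delta=0$, since $g(c)=\mathcal O(c)$ by the proof of Theorem 5. The classification error gives $\delta=1$. Otherwise, let $\gamma=1/(1-\delta)$, $L_0=2$ and $L_{i+1}=\lceil L_i^\gamma\rceil$. Let $B$ consist of the intervals $[L_i,L_i+1]$ and their inverses. Define $f$ by $f(0)=f(1)=0$, with second derivative $-\lambda$ where $p/(1-p)\in B$ and 0 elsewhere. Choose $\lambda>0$ so that $f(1/2)=1$. This criterion has $B$ as its set of bends, and flatness is decidable in polynomial time when $\gamma$ is rational.

For $b\le c$, take the least $i$ with $bL_i\ge c$. By Lemma 1(b), $(bL_i+1,b)$ is an atom. Either $i=0$ or $L_i\le(c/b)^\gamma+1$, so $g(c)=\mathcal O(c^\gamma)$.

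Conversely, take $b=2$, $c=2(L_i+1)$ and $A=2L_{i+1}$. For $c\le x\le A$, the split $(\lfloor x/2\rfloor,1)+(\lceil x/2\rceil,1)$ is flat. So $g(c)>A=\Theta(c^\gamma)$, and $\delta(f)=1-1/\gamma=\delta$.

For large $i$, Lemma 3 applies to these values with $\nu_i=\lfloor A^{\epsilon/4}\rfloor$. As in Theorem 8, a ratio $\mathcal O(m^{\delta-\epsilon}\log n)$ would decide formulas with $\nu_i$ variables in polynomial time. Since $\nu_{i+1}$ is polynomially bounded in $\nu_i$, dummy variables bring any formula to one of these sizes. This would give $P=NP$. □
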